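# On nearest-neighbour criteria for the convergence of kernel conditional quantiles of non-stationary spatial processes observed at arbitrary sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-kernel conditional quantile predictor of a locally identically distributed spatial process observed on an arbitrary set of lattice sites. The α-mixing coefficient of two sets is assumed to be bounded by the smaller cardinality times a doubling function of their distance, which need not be summable. We bound the worst-case deviation probability from above and below in terms of nearest-neighbour distances between the observed sites. Over this class of fields, whose laws may depend on the sample size, we obtain a necessary and sufficient condition for consistency. Under a side condition, we obtain one for almost complete convergence. Almost complete and $L^q$ rates follow under further regularity and variance assumptions.

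**Mathematical subject classification (2020).** 62H11, 62G20, 62M30, 60E15.

## 1. Introduction

Monitoring networks seldom fill a grid. Stations follow roads or coasts, gather in towns and leave large regions empty. When the data are dependent, the reliability of a predictor depends on this arrangement as well as on the number of observations.

Kernel prediction of stationary fields was studied by Biau and Cadre [1]. Conditional quantiles of such fields were treated by Hallin et al. [6], Dabo-Niang and Thiam [4] and Ould Abdi et al. [14]. Dabo-Niang et al. [3] handled non-stationary mean regression with a second kernel acting on the locations. Kanga, Hili and Dabo-Niang [8] carried this construction over to quantiles. Their main result, [8, Theorem 2], gives almost complete convergence on $\mathbb Z^N$ for a mixing rate $R^{-\mu}$ with $\mu>4N$, under strong bandwidth restrictions.

For irregularly spaced data, El Machkouri et al. [5] and Kurisu [10] give sufficient conditions for limit theorems in mean regression. Lovas and Tukora [11] obtain deviation bounds for median-of-means estimators, including for spatial samples taken in separated groups. The closest probabilistic tools are Rio's Fuk–Nagaev inequality for sequences [15, Chapter 6] and the inequalities on rectangles of [2, 17]. We know of no earlier characterization of the sampling designs on which the quantile predictor converges.

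This paper gives one for the estimator of [8]. Let $\Lambda_n$ be the effective sample size. In its simplest form, the criterion evaluates the mixing rate at the distance from each site to its $\delta\Lambda_n$-th nearest neighbour, and sums over the sites. It characterizes consistency on every design and, under a side condition, almost complete convergence. It covers every exponent $\mu>0$, logarithmic rates, and local dependence conditions of any order, including none. Our upper bound implies [8, Theorem 2]. In a planar example where that theorem needs $\mu\ge40$, the exact condition is $\mu>7/2$. We also show that adding a vanishing proportion of sites can destroy almost complete convergence.

The proofs use gaps at several scales, as in [2, 12], randomly shifted dyadic grids [13], partitions at a scale set by local volume, as in [9], and Stone's cone argument [16]. We combine these with a Lindeberg replacement in which Poisson subsampling reduces the cardinality entering the mixing coefficient.

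Section 2 contains the assumptions and results, and Section 3 the proofs.

## 2. Kernel quantile estimator on an arbitrary set of sites

For each $n$, let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z^N$, be a field whose law may depend on $n$. It is observed on a deterministic set $\mathcal O_n\subset\{1,\dots,n\}^N$. At the target site $i_0\notin\mathcal O_n$, which may also depend on $n$, it has the law of a fixed pair $(X,Y)$.

Fix $x\in\mathbb R^d$ and $\tau\in(0,1)$. The conditional distribution function $F^x$ of $Y$ given $X=x$ is continuous and strictly increasing, and $t$ is its $\tau$-quantile. For positive bandwidths $b_n,\rho_n,h_n\to0$, put
$$
w_i=K_1\Big(\frac{x-X_i}{b_n}\Big)K_2\Big(\frac{\|i-i_0\|}{n\rho_n}\Big),\qquad H_i(y)=K_3\Big(\frac{y-Y_i}{h_n}\Big).
$$
The estimator of [8] is
$$
\widehat F^x(y)=\frac{\sum_{i\in\mathcal O_n}w_iH_i(y)}{\sum_{i\in\mathcal O_n}w_i},\qquad \widehat t_n=\inf\{y:\widehat F^x(y)\ge\tau\},
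$$
with $\widehat t_n=0$ if all weights vanish. Write
$$
\mathcal W=\{i\in\mathcal O_n:\|i-i_0\|\le n\rho_n\},\qquad M_n=|\mathcal W|,\qquad p_n=b_n^d,\qquad \Lambda_n=M_np_n .
$$
We assume $p_n\le1$ and $\Lambda_n\to\infty$, and often omit the index $n$. The norm $\|\cdot\|$ is Euclidean, and $B$ is the closed ball of centre $x$ and radius $b_n$. Distances between sites of $\mathcal W$ are measured in the maximum norm $|\cdot|$.

Almost complete (a.c.) convergence means that $\sum_n\mathbb P(|\widehat t_n-t|>\varepsilon)<\infty$ for all $\varepsilon>0$. We write $\widehat t_n-t=O_{a.c.}(\varepsilon_n)$ if $\sum_n\mathbb P(|\widehat t_n-t|>C\varepsilon_n)<\infty$ for some $C$.

### 2.1. Assumptions

The letters $c,C$ denote positive constants independent of $n$. Fix an integer $k\ge1$ and continuous nonincreasing functions $\varphi=\varphi_n:[0,\infty)\to(0,\infty)$ with the doubling property $\varphi(R)\le C\varphi(2R)$.

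**(A1)** For disjoint nonempty $E,E'\subset\mathcal W$,
$$
\alpha\big(\sigma(Z_i,i\in E),\sigma(Z_i,i\in E')\big)\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')),
$$
where $\alpha(\mathcal F,\mathcal G)=\sup_{S\in\mathcal F,S'\in\mathcal G}|\mathbb P(S\cap S')-\mathbb P(S)\mathbb P(S')|$.

**(A2)** $K_1$ and $K_2$ vanish outside the closed unit ball and $[0,1]$ respectively, and take values in $[c,1]$ on these sets. $K_3$ is the distribution function of a symmetric law with compact support.

**(A3)** $\mathbb P(X_i\in B)\ge cp$ for $i\in\mathcal W$. Moreover, $\mathbb P(X_{i_1}\in B,\dots,X_{i_j}\in B)\le Cp^j$ for $1\le j\le k$ and distinct $i_1,\dots,i_j\in\mathcal W$.

**(A4)** For every $y$, $\overline F_n(y):=\sum_{\mathcal W}\mathbb E[w_iH_i(y)]\big/\sum_{\mathcal W}\mathbb Ew_i\to F^x(y)$.

For rates we also use the following.

**(A5)** On a fixed neighbourhood of $t$, $|F^x(y)-\tau|\ge c|y-t|$ and $|\overline F_n(y)-F^x(y)|\le\beta_n$, where $\beta_n\to0$.

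The sites, bandwidths, kernels, $x$, $\tau$, $k$ and $\varphi_n$ are given. A *model* is a law of $(X,Y)$ together with a sequence of fields satisfying (A1)–(A4) for large $n$.

**Remark 1.** The case $k=1$ imposes no local dependence condition. The case $k=2$ corresponds to the usual bound on the joint densities of pairs.

Hypotheses (H1), (H4)(a), (H5) and (H6) of [8], with (H4)(a) read uniformly on $\mathcal W$, give (A2) after rescaling the kernels, and (A3) with $k=1$. They also give (A4): the density of the weighted law of the responses converges pointwise to the conditional density, and Scheffé's lemma applies.

Under the Hölder condition (H3) of [8], one can take $\beta_n=O(b_n^{b_1}+h_n^{b_2}+\Delta_n)$, provided $\Delta_n\to0$. Here $\Delta_n$ is the supremum of $|\mathbb P(Y_i\le y\mid X_i=x')-F^{x'}(y)|$ over $i\in\mathcal W$, $x'\in B$ and $y$.

### 2.2. Main results

Put $\overline\varphi=\min(p,\varphi)$ and
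$$
\ell(R)=1\quad(k=1),\qquad \ell(R)=\max\Big\{1,\big(\overline\varphi(R)/p^k\big)^{1/(k-1)}\Big\}\quad(k\ge2).
$$
Thus $\ell$ is continuous and nonincreasing, and $1\le\ell\le1/p$. Let $n_i(R)=|\{i'\in\mathcal W:|i'-i|\le R\}|$. For $0<s\le\Lambda$, define
$$
R_i(s)=\min\{R\ge0:n_i(R)\ge s\ell(R)\},\qquad A_n(s)=\sum_{i\in\mathcal W}\overline\varphi(R_i(s)),\qquad \Pi_n(s)=\frac{A_n(s)}s .
$$
When $k=1$, $R_i(s)$ is the distance from $i$ to its $\lceil s\rceil$-th nearest site, counting $i$ itself. The function $A_n$ is nonincreasing. For $1\le\lambda\le\Lambda$, let
$$
\Theta_n(\lambda)=\max\Big\{e^{-\lambda},\ \max_{r\in\mathbb N,\,1\le r\le\lambda}e^{-r}\min\big(1,A_n(\lambda/r)/\lambda\big)^r\Big\}.
$$
Some statements require one of two side conditions.

**(R1)** $A_n(s/2)\le CA_n(s)$ for $1\le s\le\Lambda_n$.

**(R2)** $A_n(\Lambda_n/\log^2n)\le n^{-c}\Lambda_n$ for large $n$.

If $\varphi(R)=(1+R)^{-\mu}$, the bound $n_i(R)\le(2R+1)^N$ gives
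$$
A_n(s)\le CMs^{-\mu/N}.\tag{1}
$$
In that case (R2) holds on *every* design for which $p\Lambda^{\mu/N}$ grows at least like a positive power of $n$.

**Theorem 2.** *Let the sets $\mathcal O_n$ be arbitrary.*

*(i) In every model and for every $\varepsilon>0$, there is $\delta\in(0,1]$ such that, for large $n$,*
$$
\mathbb P(|\widehat t_n-t|>\varepsilon)\le C\,\Theta_n(\delta\Lambda_n).
$$

*(ii) $\widehat t_n\to t$ in probability in every model if and only if $\Pi_n(\delta\Lambda_n)\to0$ for all $\delta\in(0,1]$.*

*(iii) If $\widehat t_n\to t$ a.c. in every model, then*
$$
\sum_n\big(\Pi_n(\delta\Lambda_n)+e^{-\delta\Lambda_n}\big)<\infty\quad\text{for all }\delta\in(0,1].\tag{2}
$$
*Conversely, under (R1) or (R2), condition (2) implies a.c. convergence in every model.*

For the rates, set
$$
V_n=\Lambda+\sum_{i\ne i'\in\mathcal W}\min\big(p^{\min(k,2)},\varphi(|i-i'|)\big).
$$
If $k\ge2$ and $\varphi(R)\le CR^{-2N}$, splitting the sum at distance $p^{-1/N}$ shows that $V_n=O(\Lambda_n)$ on every design.

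**Theorem 3.** *(i) In every model satisfying (A5), for large $n$ and $1\le\lambda\le c\Lambda_n$,*
$$
\mathbb P\big(|\widehat t_n-t|>C(\beta_n+\lambda/\Lambda_n)\big)\le C\big(\Theta_n(\lambda)+e^{-\lambda^2/V_n}\big).
$$
*Under (R1), $\Theta_n$ may be replaced by $\Pi_n$.*

*(ii) For any sequence $\sqrt{\Lambda_n}\le\lambda_n\le\Lambda_n$, there is a model with identically distributed observations, satisfying (A5) with $\beta_n=0$, in which, for large $n$,*
$$
\mathbb P(|\widehat t_n-t|>c\lambda_n/\Lambda_n)\ge c\min(1,\Pi_n(\lambda_n)).
$$

*(iii) Assume (R1) and $V_n=O(\Lambda_n)$. Let $\overline t_n$ be the projection of $\widehat t_n$ on a fixed compact interval containing $t$. In every model satisfying (A5), for $q\ge1$ and large $n$,*
$$
\mathbb E|\overline t_n-t|^q\le C\Big(\beta_n^q+\Lambda_n^{-q/2}+\Lambda_n^{-q}\int_{\sqrt{\Lambda_n}}^{\Lambda_n}\lambda^{q-1}\Pi_n(\lambda)\,d\lambda\Big).\tag{3}
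$$
*If also $\log n=o(\Lambda_n)$, then $\widehat t_n-t=O_{a.c.}(\beta_n+\sqrt{\log n/\Lambda_n})$ in every such model if and only if $\sum_n\Pi_n(\sqrt{\Lambda_n\log n})<\infty$.*

Call the design *$D$-regular*, with $D>0$, if
$$
\min\{M,c(1+R)^D\}\le n_i(R)\le C(1+R)^D\qquad(i\in\mathcal W,\ R\ge0).
$$
A full grid has $D=N$, and a straight transect of consecutive sites has $D=1$.

**Corollary 4.** *Let the design be $D$-regular, let $\varphi(R)=(1+R)^{-\mu}$ with $\mu>0$, and put $\theta=\mu/D$. Then, for $1/2\le s\le\Lambda$,*
$$
A_n(s)\asymp M\min\big\{p,\ s^{-\theta},\ (p^k/s^{k-1})^{\theta/(\theta+k-1)}\big\}.\tag{4}
$$
*In particular (R1) holds. Almost complete convergence holds in every model if and only if $\sum_ne^{-\delta\Lambda_n}<\infty$ for all $\delta>0$ and*
$$
\sum_n\min\Big\{(p_n\Lambda_n^\theta)^{-1},\ (p_nM_n^\theta)^{-(k-1)/(\theta+k-1)}\Big\}<\infty .
$$

**Remark 5.** *(a) Comparison with [8].* Suppose $M\asymp(n\rho_n)^N$, as is implicit there, and let $\theta=\mu/N$ and $\widehat n=n^N$. Under (H7) of [8], (A1) holds with $\varphi=(1+R)^{-\mu}$; in this case put $\nu=0$. Under (H8), where the cardinality factor is $(|E|+|E'|+1)^\nu$, it holds with $\varphi_n=M^\nu(1+R)^{-\mu}$. Theorem 2(i), (1) and (6) below give
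$$
\mathbb P(|\widehat t_n-t|>\varepsilon)\le CM^{1+\nu}\Lambda^{-1-\theta}.
$$
The bandwidth condition in (H7) implies $\Lambda^\theta\ge\widehat n^{4-o(1)}$, and the one in (H8) implies $\Lambda^{1+\theta}\ge\widehat n^{4+2\nu-o(1)}$. The bound is therefore $O(\widehat n^{-2})$. This proves [8, Theorem 2] without its local dependence hypothesis.

*(b) A full grid.* Take $N=2$, $d=1$, $k=2$, $\varphi=(1+R)^{-\mu}$ and $b_n=\rho_n=h_n=n^{-2/5}$. Hypothesis (H7) requires $\mu\ge40$. By Corollary 4, the exact condition is $\mu>7/2$.

If $\mu>4$, then $\Pi_n(\lambda)\asymp\Lambda^{3/2}\lambda^{-1-\mu/2}$ on $[\sqrt\Lambda,\Lambda]$. Apply (3) with $q=\mu-1$, and Theorem 3(ii) with $\lambda_n=\Lambda_n$. They show that $\|\overline t_n-t\|_q=O(\beta_n+\Lambda^{-1/2})$ in every model satisfying (A5) exactly when $q\le\mu-1$.

*(c) A dense patch.* Take $N=2$, $d=1$, $k=2$, $\varphi=(1+R)^{-4}$ and $b_n=\rho_n=n^{-1/5}$. Observe the sublattice of mesh $\lfloor\sqrt n\rfloor$. Then $M\asymp n^{3/5}$, $\Lambda\asymp n^{2/5}$, and $A_n(s)\le CM(ns)^{-2}$ for $s\ge2$. Both (R2) and (2) hold, so a.c. convergence holds in every model.

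Now add to $\mathcal W$ one full square of side $\lfloor n^{1/5}\rfloor$, which contains $o(M)$ sites. For small $\delta$, its sites have $R_i(\delta\Lambda)\le n^{1/5}$. Hence $\Pi_n(\delta\Lambda)\ge cn^{-4/5}$, and a.c. convergence fails in some model.

## Conclusion

Under (A1)–(A4), the nearest-neighbour sum $A_n$ determines whether the quantile predictor is consistent in every model. Under (R1) or (R2), together with the growth of $\Lambda_n$, it also determines almost complete convergence. The necessity statements use fields whose laws depend on $n$. We do not claim sharpness for the cardinality factor in (H8), or for exponential mixing rates, which are not doubling.

## 3. Proofs

Call $T=\sum_{i\in\mathcal W}\eta_i$ *admissible* if each $\eta_i$ is a measurable function of $Z_i$ with $0\le\eta_i\le\mathbf 1_{\{X_i\in B\}}$. Write $T_E=\sum_{i\in E}\eta_i$.

We use Ibragimov's inequality [7]: if complex variables $U,U'$ are bounded by $1$, then $|\mathbb EUU'-\mathbb EU\,\mathbb EU'|\le16\,\alpha(\sigma(U),\sigma(U'))$. With (A1) and (A3), it gives $\sum_{i,i'}|\operatorname{Cov}(\eta_i,\eta_{i'})|\le CV_n$.

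The theorems rest on Lemmas 6 and 8, which are proved afterwards.

**Proof of Theorem 2.** Let $G(y)=\sum_{\mathcal W}w_i(H_i(y)-\tau)$. If $G(t-\varepsilon)<0<G(t+\varepsilon)$, then $|\widehat t_n-t|\le\varepsilon$. Also $G(y)=T'-\tau T''$ with $T',T''$ admissible, and
$$
\mathbb EG(y)=(\overline F_n(y)-\tau)\sum\mathbb Ew_i,\qquad\sum\mathbb Ew_i\ge c\Lambda .
$$
Hence, if $a>0$, $\overline F_n(t-\varepsilon)\le\tau-a$ and $\overline F_n(t+\varepsilon)\ge\tau+a$, then
$$
\mathbb P(|\widehat t_n-t|>\varepsilon)\le4\sup_{T\text{ admissible}}\mathbb P(|T-\mathbb ET|\ge ca\Lambda).\tag{5}
$$
By (A4), this applies with a fixed $a$ for large $n$. Use Lemma 6 with $\lambda=\delta\Lambda$ and $u=-\log\Theta_n(\lambda)$. Its deviation level is at most $C\sqrt\delta\,\Lambda$, so a small $\delta$ gives (i).

*Sufficiency in (ii) and (iii).* For any $r_0\ge1$,
$$
\Theta_n(\lambda)\le e^{-\lambda}+e^{-r_0}+\Pi_n(\lambda/r_0).
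$$
Take $\lambda=\delta\Lambda$ and let $n\to\infty$, then $r_0\to\infty$. This gives sufficiency in (ii).

Since $\min(1,y)^r\le y$, we also have
$$
\Theta_n(\lambda)\le e^{-\lambda}+\max_{1\le r\le\lambda}e^{-r}A_n(\lambda/r)/\lambda.\tag{6}
$$
Under (R1), $A_n(\lambda/r)\le Cr^CA_n(\lambda)$, so
$$
\Theta_n(\lambda)\le e^{-\lambda}+C\Pi_n(\lambda).\tag{7}
$$

Under (R2) with exponent $c$, take $\lambda=\delta\Lambda$ and $r_0=1+4/c$. The terms of $\Theta_n$ with $r>2\log n$ are at most $n^{-2}$. For large $n$, those with $r_0\le r\le2\log n$ are at most $(n^{-c}/\delta)^r\le n^{-2}$. Thus
$$
\Theta_n(\delta\Lambda)\le e^{-\delta\Lambda}+n^{-2}+\Pi_n(\delta\Lambda/r_0).
$$
In both cases (2) makes the bound in (i) summable.

*Necessity.* The conditions on $\Pi_n$ follow from Theorem 3(ii) with $\lambda_n=\delta\Lambda_n$.

For the exponential term, let $P_\varsigma$ be the following law. The variable $X$ is Gaussian with mean $x$ and covariance $\varsigma^2I$. The variable $Y$ is independent of $X$, has $\tau$-quantile $t=0$, and has a bounded, continuous, positive density which is constant on $[-2,2]$. Any fields with all marginals $P_\varsigma$ satisfy (A4). By (A2), $\overline F_n=F^x$ on $[-1,1]$ for large $n$, so (A5) holds with $\beta_n=0$.

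Take independent observations of law $P_\varsigma$, with $\varsigma$ so large that $a_n:=\mathbb P(X\in B)\le\delta p/2$. Note that $Ma_n\to\infty$. Consider the event that exactly one site of $\mathcal W$ has $X_i\in B$, and that its response exceeds $2$. Its probability is at least $cMa_n(1-a_n)^M\ge ce^{-\delta\Lambda}$. On this event $\widehat t_n>1$ for large $n$. ∎

**Proof of Theorem 3.** (i) Take $\varepsilon=C'(\beta_n+\lambda/\Lambda)$ with $C'$ large. For large $n$ and $\lambda\le c\Lambda$, (A5) allows us to use (5) with $a$ a large multiple of $\lambda/\Lambda$. Apply Lemma 6 with $u=\min(-\log\Theta_n(\lambda),\lambda^2/V_n)$. The last assertion follows from (7) and $\lambda\le V_n$.

(ii) Write $\lambda=\lambda_n$ and $m=\lceil\lambda\rceil$. Take the sets $Q$ and radii $R_Q$ of Lemma 8. For a small constant $c_0$, put
$$
\Sigma=\sum_Q|Q|\overline\varphi(R_Q),\qquad\sigma_Q=c_0\min(1,\lambda/\Sigma)\,\overline\varphi(R_Q),\qquad\pi_Q=\sigma_Q|Q|/m .
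$$
Then $\sum_Q|Q|\sigma_Q\le c_0\lambda$, and
$$
c\min(1,\Pi_n(\lambda))\le\sum_Q\pi_Q\le c_0 .
$$

*Construction.* Independently for each $Q$, with probability $\pi_Q$, mark a uniformly chosen $m$-element subset of $Q$. Each site of $Q$ is then marked with probability $\sigma_i=\sigma_Q\le c_0p$. Put $\sigma_i=0$ at all other sites.

Let $P$ be the law $P_\varsigma$ above with $\varsigma=1$. Let $P'$ be $P$ conditioned on $B\times(2,\infty)$, an event of probability at least $cp$. For small $c_0$, the measure $P_i''=(P-\sigma_iP')/(1-\sigma_i)$ is a probability measure bounded by $2P$.

Draw $Z_i'\sim P'$ and $Z_i''\sim P_i''$, all independent of each other and of the marks. Let $Z_i=Z_i'$ at marked sites and $Z_i=Z_i''$ elsewhere. Every $Z_i$ has law $P$.

*Verification of (A1).* Let $R=\operatorname{dist}(E,E')$ and $|E|\le|E'|$. Any $Q$ meeting both sets has $R_Q\ge R/2$. At the sites of $E$ lying in such a $Q$, replace $Z_i$ by $Z_i''$. The resulting vector on $E$ is independent of $(Z_i)_{i\in E'}$. It differs from $(Z_i)_{i\in E}$ with probability at most $|E|\varphi(R/2)$. The mixing coefficient is therefore at most $2|E|\varphi(R/2)\le C|E|\varphi(R)$.

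*Verification of (A3).* For $1\le j\le k$, the probability that $j$ given sites of $Q$ are all marked is at most
$$
\sigma_Q(m/|Q|)^{j-1}\le\overline\varphi(R_Q)\big(2/\ell(R_Q)\big)^{j-1}\le2^{j-1}p^j .
$$
The last step uses $\overline\varphi\le p$ and, for $k\ge2$, $\ell\ge p^{-1}(\overline\varphi/p)^{1/(k-1)}$. Different sets $Q$ are marked independently, $P'\le(C/p)P$, and $P_i''\le2P$. Hence the law of any $j\le k$ distinct observations is bounded by $CP^{\otimes j}$. This gives (A3), and even bounded joint densities.

*The deviation.* Some site is marked with probability at least $\frac12\sum\pi_Q$. Condition on a nonempty marked set, and let $\varepsilon=c_1\lambda/\Lambda$ with $c_1\le1$. For large $n$, marked sites have $H_i(\varepsilon)=0$ and $w_i\ge c$. They contribute at most $-c_2\lambda$ to $G(\varepsilon)$, where $c_2$ depends only on $\tau$ and the kernels.

The remaining terms are independent. Each has mean at most $C\varepsilon p+2\sigma_i$ and variance at most $Cp$. For small $c_0,c_1$, their sum has mean at most $c_2\lambda/2$ and variance at most $C\Lambda\le C\lambda^2$. By Cantelli's inequality, $G(\varepsilon)<0$ with conditional probability at least $c$. On that event $\widehat t_n>\varepsilon$, by right continuity of $\widehat F^x$.

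(iii) Integrate (i) over $\sqrt\Lambda\le\lambda\le c\Lambda$. For larger deviations, use the boundedness of $\overline t_n$ and the bound at $\lambda=c\Lambda$. Since $\Pi_n$ is nonincreasing, this gives (3).

Taking $\lambda=C\sqrt{\Lambda\log n}$ in (i), with $C$ large, proves sufficiency of the series condition. If the series diverges, (R1) shows that $\sum_n\min(1,\Pi_n(a\sqrt{\Lambda_n\log n}))=\infty$ for each fixed $a\ge1$. This remains true for some $a=a_n\to\infty$ growing slowly enough that $a_n\sqrt{\Lambda_n\log n}\le\Lambda_n$. Part (ii) then gives a model in which the rate fails. ∎

**Proof of Corollary 4.** Put $v=(1+R_i(s))^D$. Since $s\ell\le M$, regularity and the minimality of $R_i(s)$ give $v\asymp s\ell(R_i(s))$. This proves (4) for $k=1$.

For $k\ge2$, solving this relation gives
$$
v\asymp\max\{s,\min(s/p,v_*)\},\qquad v_*=(s^{k-1}/p^k)^{1/(\theta+k-1)}.
$$
If $v_*>s/p$, then $(s/p)^{-\theta}>v_*^{-\theta}=p^k(v_*/s)^{k-1}>p$. In all cases, therefore, $\min(p,v^{-\theta})\asymp\min(p,s^{-\theta},v_*^{-\theta})$, which is (4). Now apply Theorem 2(iii). ∎

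**Lemma 6.** *Assume (A1) and (A3). For admissible $T$, $1\le\lambda\le\Lambda$ and $0\le u\le-\log\Theta_n(\lambda)$,*
$$
\mathbb P\Big(|T-\mathbb ET|\ge C\big(\lambda+\sqrt{\min(uV_n,\lambda\Lambda)}\big)\Big)\le Ce^{-u}.
$$
*The constant depends only on $N$, $k$, the doubling constant and the constants in (A1) and (A3).*

Its proof uses the following replacement lemma.

**Lemma 7.** *Assume (A1) and (A3), and let $T$ be admissible and $E\subset\mathcal W$. Let $U$ be a bounded real function of the observations in $\mathcal W$ at distance at least $R>0$ from $E$, and let $T_E^*$ be a copy of $T_E$ independent of $U$. If $s>0$ and $F\in C^4(\mathbb R)$ satisfies $\|F^{(l)}\|_\infty\le Ls^{1-l}$ for $1\le l\le4$, then*
$$
|\mathbb EF(T_E+U)-\mathbb EF(T_E^*+U)|\le CL\big(|E|\overline\varphi(R)+\mathbb E[T_E\mathbf 1_{\{T_E>s\}}]\big).
$$

**Proof.** Write $\iota=\sqrt{-1}$. For real $v$, put $z=(-1+\iota v)/s$ and $a=(1+v^2)/s$. Then $|1+z/a|^2=v^2/(1+v^2)$, so $|1+z\eta_i/a|\le1$ by convexity.

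Let $\xi_i$ be independent Poisson variables of mean $a$, independent of the field. Their generating function gives
$$
e^{zT_E}=\mathbb E_\xi\prod_{i\in E}(1+z\eta_i/a)^{\xi_i}.
$$
For fixed $\xi$, the product is bounded by $1$ and involves at most $\sum_E\xi_i$ sites. For any complex function $f$ with $|f|\le1$, (A1) therefore bounds $|\operatorname{Cov}(e^{zT_E},f(U))|$ by $Ca|E|\varphi(R)$. Since $|e^{zT_E}-1|\le|z|T_E$, it is also bounded by $Ca|E|p$. Thus
$$
|\operatorname{Cov}(e^{zT_E},f(U))|\le C(1+v^2)|E|\overline\varphi(R)/s.\tag{8}
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. For $w\ge0$,
$$
\big|F(w+y)-F(y)-\chi(w/s)\big(F(w+y)-F(y)\big)\big|\le Lw\mathbf 1_{\{w>s\}}.
$$
The function $r\mapsto e^r\chi(r)(F(sr+y)-F(y))$ is supported in $[-1,2]$. It and its first four derivatives are bounded by $CLs$, uniformly in $y$. Fourier inversion gives
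$$
\chi(w/s)\big(F(w+y)-F(y)\big)=\int e^{(-1+\iota v)w/s}f_v(y)\,dv,\qquad|f_v(y)|\le\frac{CLs}{(1+v^2)^2}.
$$
Substitute $(w,y)=(T_E,U)$ and $(T_E^*,U)$, subtract the expectations, and integrate (8). ∎

**Proof of Lemma 6.** We first work with scales $s_j=2^js_0$, $0\le j\le J$, where $s_0\ge2k$ and $s_J=\lambda$, and with a parameter $0<\kappa\le1/s_0$. These are chosen in Step 5. Put
$$
a_j(Q)=\sum_{i\in Q}\overline\varphi(R_i(s_j)).
$$

*Step 1: nested partitions.* The radius $R_i(s)$ is nondecreasing in $s$ and positive for $s\ge2$. Since $\ell$ is nonincreasing, $|R_i(s)-R_{i'}(s)|\le|i-i'|$. By minimality of $R_i(s)$ and continuity of $\ell$,
$$
|\{i'\in\mathcal W:|i'-i|<R_i(s)\}|\le s\ell(R_i(s)).\tag{9}
$$

Translate the system of half-open dyadic cubes by a vector $\zeta$, independent of the field and uniform on $[0,2^m)^N$, where $m$ is an integer with $2^m\ge\max_iR_i(s_J)$. Call a cube meeting $\mathcal W$ *$j$-small* if its side is at most $R_i(s_j)$ for every site $i\in\mathcal W$ in it. The traces on $\mathcal W$ of the maximal $j$-small cubes form a partition $\mathcal P_j$, and $\mathcal P_j$ refines $\mathcal P_{j+1}$.

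Let $Q\in\mathcal P_j$ come from a cube of side $d_Q$. The parent cube contains a site $i'$ with $R_{i'}(s_j)<2d_Q$. The Lipschitz property and (9) give, for every $i\in Q$,
$$
d_Q\le R_i(s_j)<4d_Q,\qquad|Q|\le s_j\ell(R_i(s_j)).\tag{10}
$$
It follows that every admissible sum satisfies
$$
\mathbb ET_Q\le Cs_j,\qquad\mathbb E[T_Q\mathbf 1_{\{T_Q>s_j\}}]\le Ca_j(Q).\tag{11}
$$
The first bound uses $\ell\le1/p$. The second is trivial if $|Q|\le s_j$. Otherwise $k\ge2$ and $\ell(R_i(s_j))>1$ throughout $Q$. Let $H=\sum_Q\mathbf 1_{\{X_i\in B\}}\ge T_Q$. Since $s_j\ge2k$, (A3) and (10) give
$$
\mathbb E[H\mathbf 1_{\{H>s_j\}}]\le\frac{\mathbb E[H(H-1)\cdots(H-k+1)]}{(s_j/2)^{k-1}}\le C|Q|p^k\Big(\frac{|Q|}{s_j}\Big)^{k-1}\le Ca_j(Q).
$$

*Step 2: gaps.* Let $\gamma=1/(96N)$, $\gamma_j=2^{-j}\gamma$ for $j<J$, and $\gamma_J=\gamma$. Keep the site $i$ if, for every $j$, its distance to the complement of its level-$j$ cube is at least $\gamma_jR_i(s_j)$.

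By (10), the boundary of that cube lies in the grid whose mesh is the power of two in $(R_i(s_j)/8,R_i(s_j)/4]$. This mesh does not depend on $\zeta$, so the condition at level $j$ fails with probability at most $16N\gamma_j$. Hence $i$ is kept with probability $\varpi_i\ge1/2$.

The sum $T^\zeta=\sum_{i\text{ kept}}\eta_i/(2\varpi_i)$ is admissible for each $\zeta$, and its average over $\zeta$ is $T/2$. Mollify $(|w|-3/2)_+$ to obtain a smooth convex function $\Phi$, with bounded derivatives of positive order, such that
$$
(|w|-2)_+\le\Phi(w)\le(|w|-1)_+ .
$$
For $y\ge\lambda$, Jensen's inequality gives
$$
\mathbb P(|T-\mathbb ET|\ge6y)\le\sup_\zeta\mathbb E\,\Phi\big((T^\zeta-\mathbb ET^\zeta)/y\big).\tag{12}
$$

In the rest of this step and in Steps 3 and 4, fix $\zeta$ and write $T$ for $T^\zeta$. The kept sites of $Q\in\mathcal P_j$ are at distance at least $\gamma_jd_Q$ from $\mathcal W\setminus Q$. By (10) and doubling, $|Q|\overline\varphi(\gamma_jd_Q)\le C\gamma_j^{-C}a_j(Q)$.

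Let $E$ be a union of cells of $\mathcal P_j$. Replace their sums one at a time by independent copies $T_Q^*$, conditioning on the copies already introduced. Lemma 7 and (11) give
$$
\Big|\mathbb EF(T_E)-\mathbb EF\Big(\sum_{Q\in\mathcal P_j,\,Q\subset E}T_Q^*\Big)\Big|\le CL\gamma_j^{-C}a_j(E)\tag{13}
$$
whenever $\|F^{(l)}\|_\infty\le Ls_j^{1-l}$ for $1\le l\le4$.

*Step 3: exponential moments in the cells.* Fix a smooth, nondecreasing, 1-Lipschitz function $g$ with $g(w)=w$ for $w\le1$ and $g$ constant on $[2,\infty)$. Then $g(w)\le\min(w,2)$. Put $g_j(w)=s_jg(w/s_j)$ and $F_j=e^{\kappa g_j}$. Since $\kappa s_j\le2^j$,
$$
\|F_j^{(l)}\|_\infty\le C\kappa e^{3\cdot2^j}s_j^{1-l}\qquad(1\le l\le4).
$$
For $Q\in\mathcal P_j$, define
$$
m_j^+(Q)=\mathbb EF_j(T_Q),\qquad m_j^-(Q)=\mathbb EF_j(-T_Q)=\mathbb Ee^{-\kappa T_Q}.
$$

Let $Q\in\mathcal P_{j+1}$, and let $Q'$ range over its subcells in $\mathcal P_j$. If every $T_{Q'}^*\le s_j$, then $F_{j+1}(\sum T_{Q'}^*)\le\prod F_j(T_{Q'}^*)$. Otherwise the left side exceeds the right by at most $e^{4\kappa s_j}-1\le4\kappa s_je^{4\cdot2^j}$. By (11), this second case has probability at most $Ca_j(Q)/s_j$. For the minus sign the factorization is exact. Together with (13), this yields
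$$
m_{j+1}^\pm(Q)\le\prod_{Q'}m_j^\pm(Q')+C\kappa e^{C2^j}a_j(Q).
$$
For the plus sign the product is at least $1$. For the minus sign it is at least $e^{-\kappa\mathbb ET_Q}\ge e^{-C2^j}$, by Jensen's inequality and (11). Hence
$$
\log m_{j+1}^\pm(Q)\le\sum_{Q'}\log m_j^\pm(Q')+C\kappa e^{C2^j}a_j(Q).\tag{14}
$$

At level $0$, use $\log\mathbb Ee^W\le\mathbb EW+C\operatorname{Var}W$, valid for $|W|\le2$, with $W=\pm\kappa g_0(T_Q)$. We have $g_0(T_Q)\le T_Q$, and $\mathbb E[T_Q-g_0(T_Q)]\le Ca_0(Q)$ by (11). Also
$$
\operatorname{Var}g_0(T_Q)\le\min(\operatorname{Var}T_Q,\,2s_0\mathbb ET_Q).
$$
Summing over the cells and iterating (14), we obtain
$$
\sum_{Q\in\mathcal P_J}\log m_J^\pm(Q)\le\pm\kappa\mathbb ET+\kappa\Gamma,\tag{15}
$$
where
$$
\Gamma=C_0\kappa\min(V_n,s_0\Lambda)+C_0\sum_{j=0}^Je^{C_02^j}A_n(s_j).
$$
The constant $C_0$ does not depend on $s_0$, $J$, $\kappa$ or $\zeta$.

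*Step 4: the top level.* Let $T^*=\sum_{Q\in\mathcal P_J}T_Q^*$. Apply (13) with $j=J$ and $F(w)=\Phi((w-\mathbb ET)/y)$, for which $L=C/y$. Since $\gamma_J=\gamma$,
$$
\mathbb E\Phi((T-\mathbb ET)/y)\le y^{-1}\mathbb E(|T^*-\mathbb ET|-y)_++CA_n(\lambda)/y.
$$
For the upper deviation of $T^*$, use $T^*\le\sum g_J(T_Q^*)+\sum T_Q^*\mathbf 1_{\{T_Q^*>s_J\}}$. Then (11), (15), independence and the inequality $w_+\le e^{\kappa w}/\kappa$ give
$$
\mathbb E\Phi((T-\mathbb ET)/y)\le\frac2{\kappa y}e^{-\kappa(y-\Gamma)}+\frac{CA_n(\lambda)}y.\tag{16}
$$

*Step 5: choice of parameters.* Put $C_1=\max(2k,C_0+1)$. The lemma is trivial if $u<C_1$. Otherwise choose $J\ge0$ with $C_1\le2^{-J}u<2C_1$, and set $s_0=2^{-J}\lambda$. Since $u\le\lambda$, we have $2k\le s_0\le2C_1\lambda/u$.

Use the inequality $\Theta_n(\lambda)\le e^{-u}$ with $r=2^{J-j}\le\lambda$. Because $u/r\ge C_12^j>1$, it gives
$$
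A_n(s_j)\le\lambda e^{1-C_12^j},\qquad A_n(\lambda)\le\lambda e^{1-u}.
$$
Take $y=C_2(\lambda+\sqrt{\min(uV_n,\lambda\Lambda)})$ and $\kappa=2u/y$. For a sufficiently large constant $C_2$, we have $\kappa s_0\le1$ and
$$
\Gamma\le C\min(uV_n,\lambda\Lambda)/y+C\lambda\le y/2.
$$
The right side of (16) is then at most $Ce^{-u}$, and (12) completes the proof. ∎

**Lemma 8.** *For $1\le\lambda\le\Lambda$, there are disjoint sets $Q\subset\mathcal W$ and radii $R_Q$ such that*
$$
\operatorname{diam}Q\le2R_Q,\qquad|Q|\ge\lambda\ell(R_Q),\qquad\sum_Q|Q|\overline\varphi(R_Q)\ge cA_n(\lambda),
$$
*where $c$ depends only on $N$.*

**Proof.** Write $R_i=R_i(\lambda)$, and let $S_i\subset\mathbb R^N$ be the closed cube of centre $i$ and radius $R_i$. Among the indices not yet discarded, choose $j$ with least radius. Set $Q=S_j\cap\mathcal W$ and $R_Q=R_j$, and discard every remaining index $i$ for which $S_i$ meets $S_j$. Repeat until no index remains. The sets obtained are disjoint and have the first two properties.

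An index $i$ discarded with $j$ has $R_i\ge R_j$, so $\overline\varphi(R_i)\le\overline\varphi(R_Q)$. It therefore suffices to show that at most $C|Q|$ indices are discarded at this step.

Each corresponding cube $S_i$ contains one of the at most $2^N$ vertices of $S_j$. Fix a vertex $z$. Cover the unit sphere of $|\cdot|$ by finitely many sets of diameter less than $1$, and consider the cones they generate. If $v,v'$ lie in one cone and $0<|v'|\le|v|$, then $|v-v'|<|v|$.

Among the indices $i\ne z$ discarded at this step with $z\in S_i$ and $i-z$ in a given cone, take the one farthest from $z$, say $i_*$. All these indices are at distance less than $|i_*-z|\le R_{i_*}$ from $i_*$. By (9), their number is at most $\lambda\ell(R_{i_*})\le\lambda\ell(R_Q)\le|Q|$. Summing over the cones and vertices, and allowing for $i=z$, proves the claim. ∎
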